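# Minimax-Optimal Queue Lengths for Reinforcement Learning with Markov Service Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning to schedule queues is well studied when servers are memoryless. In many systems, however, service depends on a state that the scheduler's own decisions change, such as the position or setup of a server. Efficient policies can then mix arbitrarily slowly, and standard drift arguments bound the queues only by order $1/\varepsilon^2$, where $\varepsilon$ is the traffic slackness. We study $n$ queues driven by an unknown communicating Markov decision process (MDP), along one trajectory without resets. We propose optimistic buffered planning (OBP), which combines an online balancing rule with optimistic planning over a virtual buffer. It keeps the expected longest queue at $\widetilde O(Dm/\varepsilon)$ at every time, where $D$ is the diameter and $m$ is the number of possible transitions. It needs no knowledge of $\varepsilon$, $D$ or $m$, and $n$ enters only logarithmically. We prove a matching lower bound. The analysis also gives $\widetilde O(\sqrt{DmT})$ regret for any Lipschitz convex function of the average outcome, improving the previous rate of $T^{2/3}$.

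## 1 Introduction

Queueing networks describe how limited service is shared in communication, manufacturing and computing. When the servers are memoryless and their rates are known, MaxWeight scheduling [19, 17] keeps the queues at order $1/\varepsilon$. Here $\varepsilon$ is the margin by which capacity exceeds demand. When the rates must be learned, jobs accumulate during exploration, and the size of this backlog measures the cost of learning.

There are two main models of service. With *memoryless service*, the outcome of a decision does not depend on earlier decisions, so learning is a bandit problem [14, 20]. Freund, Lykouris and Weng [9] showed that the transient cost of learning is $\widetilde\Theta(A/\varepsilon)$ for one queue with $A$ servers, and gave $\widetilde O(1/\varepsilon^3)$ bounds for networks. With *Markov service*, decisions also move the state of an MDP. Bhambay, Vasantam and Walton [3] showed that MaxWeight is not throughput optimal in this model, and designed a stabilizing policy for known dynamics.

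To our knowledge, the optimal queue length under Markov service is open, even in its order in $\varepsilon$. The difficulty is absent from the memoryless model, where independent randomization realizes any mixture of schedules. Consider a server that needs $D$ steps to move between two queues. Near capacity it can move only rarely, so every efficient policy mixes slowly. The usual remedy fixes the queue weights for frames of length about $D/\varepsilon$ and solves a scalar MDP in each frame. The drift argument then bounds the queues by the frame length divided by $\varepsilon$, which is $D/\varepsilon^2$.

The same obstacle appears in reinforcement learning (RL) with a convex objective of the average outcome. In communicating MDPs, Cheung [7] obtained $\sqrt T$ regret for smooth objectives but only $T^{2/3}$ for Lipschitz ones. The objective that matters for queues, the largest coordinate, is not smooth.

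**Table 1.** Queue length and regret bounds. For earlier work, only the dependence on $\varepsilon$ or $T$ is shown. The notation $\widetilde O$ omits logarithmic factors.

| Setting | Source | Guarantee |
|---|---|---|
| One queue, unknown memoryless service | [9] | $\widetilde\Theta(1/\varepsilon)$ |
| Networks, unknown memoryless service | [9] | $\widetilde O(1/\varepsilon^3)$ |
| Many queues, known MDP | [3] | stability |
| **Many queues, unknown MDP** | **Theorems 2 and 3** | $\widetilde\Theta(Dm/\varepsilon)$ |
| Lipschitz convex objective, unknown MDP | [7] | $\widetilde O(T^{2/3})$ |
| **Lipschitz convex objective, unknown MDP** | **Theorem 1** | $\widetilde O(\sqrt{DmT})$ |

**Contribution.** We determine the minimax queue length under unknown Markov service, as a function of $D$, $m$ and $\varepsilon$, up to logarithmic factors.

First, we introduce OBP and bound its regret on every time interval, for any Lipschitz convex objective. The main step shows that a virtual buffer of width $\sigma$ lets the controller follow any achievable rate vector at a cost of $\widetilde O(D/\sigma)$ per step. No mixing assumption is needed.

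Second, we turn OBP into a scheduler that needs no problem parameters and keeps the expected longest queue at $\widetilde O(Dm/\varepsilon)$ at all times. We show that every learner suffers $\Omega(Dm/\varepsilon)$, on instances where knowing the model would give $O(D/\varepsilon)$.

## 2 Related Works

**Learning and Control in Queueing Systems.** Besides [9, 14, 20], recent work treats context-dependent service rates [2], finite-time queue peaks [15], and state-oblivious learning with restless Markovian feedback [21]. Switching overhead is a special case of Markov service. For known rates, Hsieh, Hou and Liu [11] come within an arbitrarily small power of the order $1/\varepsilon$ in that case. We allow any communicating service process, and it may be unknown.

**Reinforcement Learning with Vector Outcomes.** In episodic MDPs, resets make mixtures of policies easy to execute, and convex objectives reduce to a sequence of scalar problems [16]. Without resets, the closest work is [7], which limits how often the scalarization changes. Chen, Jain and Luo [6] study average-reward constraints, with bounds that depend on the bias spans of an optimal stationary policy. For scalar rewards, the minimax regret is $\widetilde\Theta(\sqrt{DSAT})$ for large $T$ [12, 4].

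**Techniques.** The doubling epochs, optimistic planning and the basic lower-bound construction come from [12]. A $\sqrt{DmT}$ bound for scalar rewards was obtained through a variance analysis in [10]. Auxiliary variables for convex objectives are standard in network optimization [17], and our balancing potential is Spencer's [18]. The Gaussian averaging in Lemma 2 is related to the bouncy particle sampler [5] and the self-balancing walk [1], which keep a running sum Gaussian or sub-Gaussian.

## 3 Preliminaries

Throughout, $\|\cdot\|$ is the supremum norm, and $\lesssim$ and $\gtrsim$ hide absolute constants.

**Markov Decision Process.** There are $S$ states and $A$ actions. At time $t=0,1,\dots$, the learner sees $s_t$ and picks $a_t$. It then observes an outcome $Z_t\in[-1,1]^n$ and a state $s_{t+1}$. Given the past, their joint law depends only on the pair $u_t=(s_t,a_t)$. For a pair $u$, let $z_u$ be the mean outcome and $P_u$ the law of the next state. Both are unknown. The number of possible transitions is
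$$m=\sum_u|\operatorname{supp}P_u|\ge SA .$$
For a distribution $p$ and a function $b$ on states, we write $pb=\sum_s p(s)b(s)$.

**Assumption 1 (Diameter).** There is $D\ge1$ such that, for any states $s$ and $s'$, some policy reaches $s'$ from $s$ in expected time at most $D$.

A distribution $x$ on pairs is *stationary* if $\sum_a x_{(s,a)}=\sum_u x_uP_u(s)$ for all $s$. Its rate vector is $z(x)=\sum_u x_uz_u$.

**Queues.** The outcome $Z_t$ is the vector of arrivals minus offered service, and
$$Q_0=0,\qquad Q_{t+1}=(Q_t+Z_t)^+ .$$
Outcomes are observed even when a queue is empty.

**Assumption 2 (Slackness).** There are $\varepsilon\in(0,1]$ and a stationary $x$ such that every coordinate of $z(x)$ is at most $-\varepsilon$.

**Convex Objectives.** Let $f:\mathbb R^n\to\mathbb R$ be convex and $1$-Lipschitz. Let $f^\star$ be the minimum of $f(z(x))$ over stationary $x$.

**Definition 1 (Interval Regret).** For a nonempty time interval $I$,
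$$\operatorname{Reg}(I)=|I|\Big(f\Big(\frac1{|I|}\sum_{j\in I}Z_j\Big)-f^\star\Big).$$

For $I=\{0,\dots,T-1\}$, this is the criterion of [7] multiplied by $T$. For $f(r)=\max_i r_i$, Assumption 2 says that $f^\star\le-\varepsilon$.

## 4 Optimistic Buffered Planning

Section 4.1 presents OBP for a general convex objective. Section 4.2 applies it to queues.

### 4.1 Theoretical Analysis of OBP

At step $j$, OBP selects a plausible mean outcome $\zeta_j$ and *books* a vector $r_j$, for which it is charged. The difference $\zeta_j-r_j$ is stored in a virtual buffer. This gives the following decomposition.

**Lemma 1.** For any vectors $\zeta_j,r_j$ and any interval $I$,
$$\operatorname{Reg}(I)\le\underbrace{\Big\|\sum_{j\in I}(Z_j-\zeta_j)\Big\|}_{\text{estimation error}}+\underbrace{\Big\|\sum_{j\in I}(\zeta_j-r_j)\Big\|}_{\text{buffer error}}+\underbrace{\sum_{j\in I}\big(f(r_j)-f^\star\big)}_{\text{planning error}} .$$

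The first three lines of Algorithm 1 control these three errors in turn. We write $\iota=\log(10nSAT/\delta)$.

> **Algorithm 1: Optimistic Buffered Planning**
>
> **Input:** objective $f$, horizon $T\ge4$, confidence $\delta\in(0,1)$, width $\sigma\in[4,T]$.
>
> Set $\Delta=0\in\mathbb R^n$. Repeat the following epoch, stopping after $T$ steps in total.
>
> 1. Let $N(u)$ be the number of plays of $u$ so far. Build the sets $\mathcal C(u)$ in (1).
> 2. Set $w=\nabla\Phi(\Delta)$ and build the buffer $\mathcal Y$ in (2).
> 3. Find a bounded solution $(g,h)$ of (3). Set $y$ to a minimizer of $h(\cdot,s)$, where $s$ is the current state.
> 4. Take a minimizer $(a,\zeta,p,y')$ in (3) at $(y,s)$. Play $a$ and book $r=\zeta+y-y'$. Update $\Delta\leftarrow\Delta+y'-y$ and $y\leftarrow y'$, and let $s$ be the observed next state.
> 5. End the epoch if some pair $u$ has been played $\max\{N(u),1\}$ times in it. Otherwise return to line 4.

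If (3) has no solution, the algorithm plays arbitrarily for the remaining steps. Lemma 2 shows that this can happen only when a confidence set fails.

**Confidence Sets (Line 1 in Algorithm 1).** Let $\hat z_u$ and $\hat p_u$ be the empirical mean outcome and next-state law of $u$. Let $\hat k_u=|\operatorname{supp}\hat p_u|$. The set $\mathcal C(u)$ consists of the pairs of a vector $\zeta\in[-1,1]^n$ and a distribution $p$ with
$$\|\zeta-\hat z_u\|\le\sqrt{\frac{2\iota}{N(u)}},\qquad \mathrm{KL}(\hat p_u\,\|\,p)\le\frac{2\hat k_u\iota}{N(u)} . \tag{1}$$
Both conditions are dropped when $N(u)=0$. An epoch is *valid* if $(z_u,P_u)\in\mathcal C(u)$ for all $u$.

**Buffer Update via Online Balancing (Line 2 in Algorithm 1).** The buffer position is reset in each epoch, and $\Delta$ records the total displacement over all epochs. To limit its growth, we use the potential
$$\Phi(\Delta)=\beta\log\sum_{i=1}^n\big(e^{\Delta_i/\beta}+e^{-\Delta_i/\beta}\big),\qquad\beta=SA\sigma .$$
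Its gradient $w$ satisfies $\|w\|_1\le1$. The buffer is a box that is narrowed along this gradient:
$$\mathcal Y=\big\{y\in\mathbb R^n:\ \|y\|\le\sigma\sqrt{SA},\ \ |\langle w,y\rangle|\le\sigma\big\}. \tag{2}$$
An epoch can then raise $\Phi$ by only $O(\sigma)$, although the box is much wider than $\sigma$.

**Policy Update via Optimistic Planning (Lines 3–4 in Algorithm 1).** Let
$$F(r)=f(r)+2(\|r\|-1)^+ .$$
The added term discourages large jumps of the buffer, which we need for the variance analysis. The planner seeks $g\in\mathbb R$ and a function $h$ such that, for all $y\in\mathcal Y$ and all states $s$,
$$g+h(y,s)=\min_{a,\ (\zeta,p)\in\mathcal C(s,a),\ y'\in\mathcal Y}\Big\{F(\zeta+y-y')+p\,h(y',\cdot)\Big\}. \tag{3}$$
This is the average-cost optimality equation of an MDP whose state includes the buffer. Its policy can therefore respond to an accumulated imbalance at every step.

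**Lemma 2 (Cost of a Bounded Buffer).** Under Assumption 1, equation (3) has a bounded solution in every valid epoch. Every such solution satisfies:

- (a) $h$ is $3$-Lipschitz in $y$, and $-3\le g-f^\star\le2$;
- (b) $h(y,s)-h(y,s')\le5D$ for all $y,s,s'$;
- (c) $g-f^\star\le200D\sqrt\iota/\sigma$.

Part (c) is the central estimate. It shows that a width of order $D/\varepsilon$ suffices to lose only a fraction of the slackness.

**Theoretical Guarantee of OBP.**

**Theorem 1.** Under Assumption 1, fix $1\le t\le T$ and any initial state. With probability at least $1-\delta$, Algorithm 1 satisfies
$$\operatorname{Reg}(I)\le C_0\Big(SA\sigma\iota+\frac{Dt\sqrt\iota}{\sigma}+\iota\sqrt{Dmt}+Dm\iota^2\Big)$$
for all intervals $I\subseteq\{0,\dots,t-1\}$. Here $C_0\ge1$ is an absolute constant.

Appendix A.2 gives the proof. Let $\sigma$ be the point of $[4,T]$ closest to $\sqrt{DT/(SA)}$. Then, with probability at least $1-\delta$,
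$$\max_I\operatorname{Reg}(I)\lesssim\iota\sqrt{DmT}.$$
This follows from Theorem 1 when $T\ge16Dm\iota^2$, and from $\operatorname{Reg}(I)\le2T$ otherwise. It improves the $T^{2/3}$ rate of [7]. Up to $\iota$, it matches the scalar lower bound of [12], whose instances have $m\le2SA$. If $D$ is unknown, taking $\sigma$ of order $\sqrt T$ still gives regret of order $\sqrt T$ up to logarithms.

### 4.2 Queue Control with OBP

For queues, we let the backlog determine the width of the buffer. Put $c_0=1/(8C_0)$.

> **Algorithm 2: Queue Control with OBP**
>
> Set the level $\ell=2$. Repeat the following phase forever.
>
> 1. Start a fresh run of Algorithm 1 with $f(r)=\max_ir_i$, $T=\ell^2$, $\delta=\ell^{-5}$ and $\sigma=\max\{4,\ c_0\ell/(SA\iota)\}$.
> 2. After each step, if $\|Q\|\le\ell/2$, end the phase and set $\ell\leftarrow\max\{\ell/2,2\}$.
> 3. Otherwise, if $\|Q\|>2\ell-1$ or the phase has lasted $T$ steps, end it and set $\ell\leftarrow2\ell$.

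The algorithm uses only $n$, $S$ and $A$.

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 2 satisfies
$$\sup_{t\ge0}\ \mathbb E\|Q_t\|\lesssim\frac{Dm}{\varepsilon}\log^2\frac{2nDm}{\varepsilon}.$$

Appendix A.7 gives the proof. The bound holds for every $\varepsilon\in(0,1]$ and has no separate burn-in term.

The guarantee is statistical. Equation (3) is a dynamic program over an $n$-dimensional set, and solving it on a grid takes time exponential in $n$.

## 5 Lower Bound

**Theorem 3.** Let $A\ge2$ and $d\ge0$ be integers with $A^{d+1}\ge32$, and let $S=1+\sum_{i=0}^dA^i$. Let $D\ge8(d+1)$, $\varepsilon\le1/100$ and $n\ge1$. For every learner there are a time $T$ and an instance with $S$ states, $A$ actions and $m\le2SA$, satisfying Assumptions 1 and 2, such that
$$\frac1T\sum_{t=1}^T\mathbb E\|Q_t\|\gtrsim\frac{DSA}{\varepsilon}.$$
On the same instance, a policy that knows the model keeps this average at $O(D/\varepsilon)$.

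Appendix A.8 gives the proof. Consider the instances with diameter at most $D$, at most $m$ transitions and slackness $\varepsilon$. Taking $d=0$ and $A=\lfloor m/4\rfloor$ shows that their minimax queue length is $\widetilde\Theta(Dm/\varepsilon)$ for all $D\ge8$, $m\ge128$ and $\varepsilon\le1/100$.

Once $m$ exceeds an absolute constant, the same order holds for the excess over a policy that knows the model, which is the transient cost of learning of [9]. All queues coincide in the hard instance, so both bounds are multiplied by $n$ if the queues are summed.

## 6 Conclusions

Queues driven by an unknown communicating MDP can be kept at $\widetilde O(Dm/\varepsilon)$ at all times, and this order is unavoidable. The same method gives $\sqrt T$ regret for non-smooth convex objectives without resets.

Two questions remain. Our bounds match in terms of $m$, and in terms of $S$ and $A$ when each pair has boundedly many successors. For dense transitions they leave a gap between $DSA/\varepsilon$ and $DS^2A/\varepsilon$. We also do not know whether our guarantee can be achieved in time polynomial in $n$.

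## A Omitted Proof

In A.2–A.6 we subtract a constant from $f$ so that $f^\star=0$. This changes only $g$ in (3). Fix an optimal stationary $x$ and put $\bar z=z(x)$. The function $F$ is $3$-Lipschitz and satisfies
$$F\ge f,\qquad F(\bar z)=0,\qquad F(z_u)\le2,\qquad F(r)\ge\|r\|-3 . \tag{4}$$
The last inequality follows from $f(r)\ge-\|r\|-1$.

The quantities used at step $j$ are written $y_j,y_j',\zeta_j,p_j,r_j$. Let $d_H^2(p,q)=\sum_s(\sqrt{p(s)}-\sqrt{q(s)})^2$, and recall that $d_H^2\le\mathrm{KL}$.

### A.1 Proof of Lemma 1

The Lipschitz property and Jensen's inequality give
$$|I|\,f\Big(\frac1{|I|}\sum_{j\in I}Z_j\Big)\le\Big\|\sum_{j\in I}(Z_j-r_j)\Big\|+\sum_{j\in I}f(r_j).$$
Subtract $|I|f^\star$ and apply the triangle inequality. ∎

### A.2 Proof of Theorem 1

We use one lemma for each error. All intervals lie in $\{0,\dots,t-1\}$.

**Lemma 3 (Upper Bound on Estimation Error).** The number of epochs is at most $K:=2SA\iota$. With probability at least $1-0.6\delta$, the following hold:

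- all epochs are valid;
- $\sum_{j<t}d_H^2(p_j,P_{u_j})\le16m\iota^2$;
- every interval has estimation error at most $7\iota\sqrt{SAt}$.

**Lemma 4 (Upper Bound on Buffer Error).** If all epochs are valid, every interval has buffer error at most $18SA\sigma\iota$.

**Lemma 5 (Upper Bound on Planning Error).** Outside an event of probability at most $0.3\delta$, the conclusions of Lemma 3 imply that, for every interval $I$,
$$\sum_{j\in I}F(r_j)\lesssim\sigma\sqrt{SA}+\frac{Dt\sqrt\iota}\sigma+\iota\sqrt{Dmt}+Dm\iota^2 .$$

All three bounds hold together with probability at least $1-\delta$. Since $f\le F$, substituting them into Lemma 1 proves Theorem 1. ∎

### A.3 Proof of Lemma 2

**A hitting-time bound.** Suppose a function $b$ on states satisfies $b(s)\le c+P_{(s,a)}b$ for all $(s,a)$, where $c\ge0$. Then $b(s_j)+cj$ is a submartingale under any policy. Start at $s$, use the policy of Assumption 1, and stop on reaching $s'$. Optional stopping gives
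$$b(s)-b(s')\le cD . \tag{5}$$

**Existence.** For $\gamma\in(0,1)$, let $V_\gamma$ be the fixed point of the discounted operator
$$V\mapsto\min\{F(\zeta+y-y')+\gamma\,pV(y',\cdot)\},$$
with the minimum over the same compact set as in (3). It is $3$-Lipschitz in $y$, because $y$ appears only inside $F$.

Let $c$ bound $|F|$ on the arguments that occur. Then $(1-\gamma)|V_\gamma|\le c$. Choosing $(\zeta,p,y')=(z_u,P_u,y)$ for $u=(s,a)$ gives
$$V_\gamma(y,s)\le2c+P_uV_\gamma(y,\cdot).$$
By (5), the functions $V_\gamma-V_\gamma(0,s_0)$ are uniformly bounded. By the Arzelà–Ascoli theorem, along some sequence $\gamma\to1$ they converge uniformly to a function $h$, and $(1-\gamma)V_\gamma(0,s_0)$ converges to a number $g$. These limits solve (3).

**Parts (a) and (b).** Any bounded solution is $3$-Lipschitz in $y$, for the same reason as above. Evaluating (3) at a minimizer of $h$ and using (4) gives $g\ge-3$. Choosing $(z_u,P_u,y)$ gives
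$$g+h(y,s)\le2+P_uh(y,\cdot).$$
At a state maximizing $h(y,\cdot)$, this shows $g\le2$. It also shows $h(y,s)\le5+P_uh(y,\cdot)$ for all $u=(s,a)$, so (5) proves (b).

**Part (c).** Extend $h$ to all $y\in\mathbb R^n$ by the formula $\min_{y'\in\mathcal Y}\{h(y',s)+3\|y-y'\|\}$. The extension is still $3$-Lipschitz and satisfies (b). Put $v_u=z_u-\bar z$, so that
$$\|v_u\|\le2,\qquad\sum_ux_uv_u=0 .$$

*Step 1: a pointwise inequality.* Suppose $y\in\frac12\mathcal Y$. Since $\sigma\ge4$ and $\|w\|_1\le1$, we have $y+v_u\in\mathcal Y$. The choice $(\zeta,p,y')=(z_u,P_u,y+v_u)$ in (3) books $\bar z$, at zero cost. Hence, for $u=(s,a)$,
$$g\le P_uh(y+v_u,\cdot)-h(y,s).$$
For arbitrary $y$, the right side is at least $-6-5D$, while $g\le2$. So for all $y\in\mathbb R^n$,
$$g\le P_uh(y+v_u,\cdot)-h(y,s)+13D\,\mathbf 1\{y\notin\tfrac12\mathcal Y\}. \tag{6}$$

*Step 2: a Gaussian buffer position.* Let $\alpha\in\mathbb R^{SA}$ have entries $\alpha_u=\langle w,v_u\rangle\in[-2,2]$, and let $\tau=\sigma/\sqrt{32\iota}$. Draw
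$$G\sim\mathcal N\big(0,\ \tau^2(\mathrm{Id}+\alpha\alpha^\top)^{-1}\big),\qquad Y=\sum_uG_uv_u .$$
Each coordinate of $Y$ has variance at most $4SA\tau^2$. The variable $\langle w,Y\rangle=\langle\alpha,G\rangle$ has variance at most $\tau^2$. Gaussian tail bounds give
$$\Pr(Y\notin\tfrac12\mathcal Y)\le2(n+1)e^{-\iota}\le\frac1{2T}. \tag{7}$$

Let $e_u$ be a coordinate vector and $\theta\in[0,1]$. The KL divergence between $G+\theta e_u$ and $G$ is $\theta^2(1+\alpha_u^2)/(2\tau^2)\le5/(2\tau^2)$. By Pinsker's inequality,
$$\mathrm{TV}(G+\theta e_u,\,G)\le2/\tau . \tag{8}$$
Replacing $G$ by $G+e_u$ replaces $Y$ by $Y+v_u$.

*Step 3: averaging.* Average (6) over $y=Y$ and an independent pair $u\sim x$. Stationarity gives $\sum_{u=(s,a)}x_uh(Y,s)=\sum_ux_uP_uh(Y,\cdot)$. Together with (7), this yields
$$g\le\sum_ux_u\,\mathbb E\big[P_uh(Y+v_u,\cdot)-P_uh(Y,\cdot)\big]+\frac{13D}{2T}. \tag{9}$$
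Write $h(y,s)=h_0(y)+b(y,s)$, where $h_0(y)=\min_sh(y,s)$. Since $0\le b\le5D$, inequality (8) bounds the contribution of $b$ to (9) by $10D/\tau$.

For $h_0$, define $\psi(\xi)=h_0(\sum_u\xi_uv_u)$ on $\mathbb R^{SA}$. This function is Lipschitz, hence differentiable almost everywhere, and $|\partial_u\psi|\le6$. It is constant in the direction $x$, because $\sum_ux_uv_u=0$. Thus $\sum_ux_u\partial_u\psi=0$ almost everywhere. Since $G$ has a density, the contribution of $h_0$ to (9) is
$$\sum_ux_u\int_0^1\mathbb E\,\partial_u\psi(G+\theta e_u)\,d\theta=\sum_ux_u\int_0^1\mathbb E\big[\partial_u\psi(G+\theta e_u)-\partial_u\psi(G)\big]d\theta .$$
By (8), this is at most $24/\tau$. Using $\sigma\le T$, we conclude that
$$g\le\frac{34D}\tau+\frac{13D}{2T}\le\frac{200D\sqrt\iota}{\sigma}.\qquad∎$$

### A.4 Proof of Lemma 3

Each completed epoch doubles some count or raises it from zero to one. So there are at most $SA(1+\log_2T)+1\le2SA\iota$ epochs.

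Fix a pair $u$ and $1\le N\le T$. We may regard the observations from $u$ as an i.i.d. sequence drawn in advance. By Hoeffding's inequality, $z_u$ violates the first condition in (1) after $N$ samples with probability at most $2ne^{-\iota}$.

For the second condition, at most $(SN)^k\le e^{k\iota}$ empirical laws of $N$ samples have support size $k$. Each empirical law $q$ occurs with probability at most $e^{-N\,\mathrm{KL}(q\|P_u)}$ [8, Theorem 11.1.4]. So $P_u$ violates the condition with probability at most
$$\sum_{k\ge1}e^{k\iota}e^{-2k\iota}\le2e^{-\iota}.$$
A union bound over $u$ and $N$ shows that all epochs are valid with probability at least $1-0.4\delta$.

Consider a step $j$ of a valid epoch at which $u$ is played, and let $N^+=\max\{N(u),1\}$. The triangle inequality gives
$$d_H^2(p_j,P_u)\le\frac{8\iota\,|\operatorname{supp}P_u|}{N^+},\qquad\|\zeta_j-z_u\|^2\le\frac{8\iota}{N^+}.$$
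At the $i$-th play of $u$ we have $N^+\ge i/2$. So the values $1/N^+$ over all plays of $u$ sum to at most $2(1+\log T)\le2\iota$. This proves the Hellinger bound. By Cauchy–Schwarz, it also gives
$$\sum_{j<t}\|\zeta_j-z_{u_j}\|\le4\iota\sqrt{SAt}.$$

Finally, apply the maximal Azuma–Hoeffding inequality to each coordinate of $Z_j-z_{u_j}$. With probability at least $1-2ne^{-\iota}\ge1-0.2\delta$, all prefix sums up to time $t$ have norm at most $\sqrt{2t\iota}$. The estimation error of any interval is then at most
$$2\sqrt{2t\iota}+4\iota\sqrt{SAt}\le7\iota\sqrt{SAt}.\qquad∎$$

### A.5 Proof of Lemma 4

The potential satisfies $\Phi(\Delta)\ge\|\Delta\|$, $\Phi(0)=\beta\log(2n)$ and
$$\Phi(\Delta+e)\le\Phi(\Delta)+\langle\nabla\Phi(\Delta),e\rangle+\frac{\|e\|^2}{2\beta}.$$
At any time in an epoch, the change $e$ in $\Delta$ since the epoch began is a difference of two points of $\mathcal Y$. Hence $\langle w,e\rangle\le2\sigma$ and $\|e\|^2/(2\beta)\le2\sigma$. At all times, therefore,
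$$\|\Delta\|\le\beta\log(2n)+4\sigma K\le9SA\sigma\iota .$$
Since $\zeta_j-r_j=y_j'-y_j$, the buffer error of an interval is the norm of a difference of two values of $\Delta$. ∎

### A.6 Proof of Lemma 5

Let $(g,h)$ be the solution in use at step $j$, and split $h=h_0+b$ as in A.3. Define
$$b_j=b(y_j',\cdot),\qquad c_j=b(y_j,s_j),\qquad P_j=P_{u_j},\qquad\mathcal V=\sum_{j<t}\operatorname{Var}_{P_j}(b_j).$$
From the first invalid epoch onward, set $b_j=0$ instead. Then $b_j$ is determined before $s_{j+1}$ is drawn, and it always takes values in $[0,5D]$. Put
$$\eta=\min\Big\{\frac1{600D},\ \iota\sqrt{\frac m{Dt}}\Big\}.$$

**Concentration.** Apply Lemma 6 with parameter $\eta$ to $\pm(b_j(s_{j+1})-P_jb_j)$. Apply it again, with parameter $1/(400D^2)$, to $P_jb_j^2-b_j(s_{j+1})^2$. For this we use $\operatorname{Var}(b_j^2)\le100D^2\operatorname{Var}(b_j)$, which holds because squaring is $10D$-Lipschitz on $[0,5D]$. Outside an event of probability at most $3e^{-\iota}\le0.3\delta$,
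$$\max_{t'\le t}\Big|\sum_{j<t'}\big(b_j(s_{j+1})-P_jb_j\big)\Big|\le\eta\mathcal V+\frac\iota\eta, \tag{10}$$
$$\sum_{j<t}\big(P_jb_j^2-b_j(s_{j+1})^2\big)\le\frac{\mathcal V}4+400D^2\iota . \tag{11}$$

Assume these bounds and the conclusions of Lemma 3. Lemma 7 gives
$$\sum_{j<t}|(P_j-p_j)b_j|\le\eta\mathcal V+\Big(\frac1\eta+5D\Big)16m\iota^2\le\eta\mathcal V+\frac{32m\iota^2}\eta . \tag{12}$$
Let $W=3\eta\mathcal V+34m\iota^2/\eta$. By (10) and (12), the sum of $b_j(s_{j+1})-p_jb_j$ over any interval is at most $W$.

**Telescoping.** Equation (3) gives
$$F(r_j)=g+\big[h(y_j,s_j)-h(y_j',s_{j+1})\big]+\big[b_j(s_{j+1})-p_jb_j\big].$$
The first bracket telescopes within each epoch. An epoch that starts inside $I$ contributes at most $5D$, by the choice of $y$ in line 3 and Lemma 2(b). At most one epoch meeting $I$ starts before $I$, and it contributes at most $5D+6\sigma\sqrt{SA}$. By Lemma 2(c),
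$$\sum_{j\in I}F(r_j)\le\frac{200Dt\sqrt\iota}\sigma+5DK+6\sigma\sqrt{SA}+W . \tag{13}$$
For the full interval, the bound $g\le2$ also gives
$$\sum_{j<t}F(r_j)\le2t+5DK+W . \tag{14}$$

**The total variance.** By (3), Lemma 2(a) and (4),
$$c_j-p_jb_j=F(r_j)-g+h_0(y_j')-h_0(y_j)\le F(r_j)+3+3(\|r_j\|+1)\le4F(r_j)+15 .$$
The last expression is nonnegative, since $F\ge-3$. As $c_j$ and $P_jb_j$ lie in $[0,5D]$, it follows that
$$c_j^2-(P_jb_j)^2\le10D\big(4F(r_j)+15+|(P_j-p_j)b_j|\big). \tag{15}$$

Now decompose
$$\operatorname{Var}_{P_j}(b_j)=\big[P_jb_j^2-b_j(s_{j+1})^2\big]+\big[b_j(s_{j+1})^2-c_j^2\big]+\big[c_j^2-(P_jb_j)^2\big].$$
Within an epoch, $b_j(s_{j+1})=c_{j+1}$, so the middle terms sum to at most $25D^2K$. Combining (11), (12), (14) and (15) gives
$$\mathcal V\le\frac{\mathcal V}4+400D^2\iota+225D^2K+230Dt+50DW .$$
The term $50DW$ contains $150D\eta\mathcal V\le\mathcal V/4$. Using $K\le2m\iota$ and $D\le1/\eta$, we obtain $\mathcal V\lesssim Dt+Dm\iota^2/\eta$. Hence
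$$W\lesssim\eta Dt+\frac{m\iota^2}\eta\lesssim\iota\sqrt{Dmt}+Dm\iota^2 .$$
Substituting this into (13) proves the lemma. ∎

### A.7 Proof of Theorem 2

Levels are powers of two, and $\|Q\|$ changes by at most one per step. By induction, a phase of level $\ell$ starts with $\|Q\|\le\ell$ and has $\|Q\|\le2\ell$ throughout.

**Large levels are halved.** Suppose that
$$\ell\ge C_1Dm\iota^2/\varepsilon,\qquad\text{where }\iota=\log(10nSA\ell^7), \tag{16}$$
and $C_1$ is a sufficiently large absolute constant. Then $\sigma=c_0\ell/(SA\iota)$, and $t_1=\lceil\ell/\varepsilon\rceil$ satisfies $t_1\le2\ell/\varepsilon\le T$.

Apply Theorem 1 with $t=t_1$, conditionally on the past, to the run of Algorithm 1 as if it were not interrupted. The first term of its bound equals $\ell/8$. By (16), each of the other three is at most $\ell/8$. So with probability at least $1-\ell^{-5}$, every interval $I$ in the first $t_1$ steps satisfies
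$$\max_i\sum_{j\in I}Z_{j,i}\le-\varepsilon|I|+\ell/2 .$$

Count time from the start of the phase. Unrolling the queue recursion gives
$$Q_{k,i}=\max\Big\{Q_{0,i}+\sum_{j<k}Z_{j,i},\ \ \max_{1\le k'\le k}\sum_{j=k'}^{k-1}Z_{j,i}\Big\}.$$
Hence $\|Q_k\|\le(\ell-\varepsilon k)^++\ell/2$ for $k\le t_1$. This never exceeds $2\ell-1$, and it is at most $\ell/2$ at $k=t_1$. Thus the phase ends by doubling with conditional probability at most $\ell^{-5}$.

Condition (16) holds for all levels $\ell\ge\ell^\star$, for some power of two $\ell^\star\ge2$ with
$$\ell^\star\lesssim\frac{Dm}\varepsilon\log^2\frac{2nDm}\varepsilon .$$

**A bound at each time.** Fix a global time $t$. If the current level is at most $\ell^\star$, then $\|Q_t\|\le2\ell^\star$.

Otherwise, consider the last completed phase that ended by doubling, and call its level $\ell$. Every completed phase after it halved the level. So $\ell\ge\ell^\star$ and $\|Q_t\|\le4\ell$. Moreover, that phase began at most
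$$\ell^2+\sum_{i\ge0}(2\ell/2^i)^2\le7\ell^2$$
steps before $t$. A union bound over its level and starting time gives
$$\mathbb E\|Q_t\|\le2\ell^\star+\sum_{\ell\in\{\ell^\star,2\ell^\star,\dots\}}4\ell\cdot7\ell^2\cdot\ell^{-5}\le2\ell^\star+10.\qquad∎$$

### A.8 Proof of Theorem 3

All coordinates of the outcome will be equal, so we treat $Z_t$ and $Q_t$ as scalars. Put
$$J=A^{d+1}\ge SA/2,\qquad L=D/2,\qquad\rho=3\varepsilon,\qquad q=(d+1)/L\le1/4 .$$

**Construction.** The states are the nodes of a complete $A$-ary tree of depth $d$ and one *serving* state. The process starts at the root. The outcome is $+1$ in the tree and $-1$ in the serving state.

- At an internal node, each action moves to the corresponding child.
- In the serving state, every action moves to the root with probability $1/L$, and otherwise stays.
- There are $J$ leaf–action pairs. Each moves to the serving state with probability $q(1-\rho)$, and otherwise to the root.

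Call this instance $0$. In instance $i\in\{1,\dots,J\}$, pair $i$ has probability $q(1+\rho)$ instead.

Every pair has at most two successors. The serving state is reached in expected time at most $L/(1-\rho)$. Any node can be reached in expected time at most $2d+1+L$. So the diameter is at most $D$.

In instance $i$, the policy that always uses pair $i$ divides its time between the tree and the serving state in the ratio $1:(1+\rho)$. Its rate is $-\rho/(2+\rho)\le-\varepsilon$, so Assumption 2 holds.

**Queue growth.** Fix $t$. Let $M$ count the plays of leaf–action pairs before time $t$, and let $M_i$ count the plays of pair $i$. Always $M\le t/(d+1)$.

Set $\phi=-k$ at depth $k$ and $\phi=-L$ in the serving state. In instance $i$, the conditional mean of $Z_j+\phi(s_{j+1})-\phi(s_j)$ is $-(d+1)\rho$ at pair $i$. It is $(d+1)\rho$ at the other leaf–action pairs and zero elsewhere. Since $\phi\le0=\phi(s_0)$,
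$$\mathbb E_iQ_t\ge\mathbb E_i\sum_{j<t}Z_j\ge(d+1)\rho\,\mathbb E_i[M-2M_i]. \tag{17}$$

The time spent in the tree is at most $(d+1)(M+1)$. The expected time in the serving state is at most $Lq(1+\rho)\mathbb E_iM\le2(d+1)\mathbb E_iM$. Therefore
$$(d+1)\mathbb E_iM\ge(t-d-1)/3 .$$

The KL divergence between Bernoulli laws with means $q(1-\rho)$ and $q(1+\rho)$ is at most $8q\rho^2$. By the chain rule and Pinsker's inequality,
$$\mathbb E_iM_i\le\mathbb E_0M_i+\frac t{d+1}\sqrt{4q\rho^2\,\mathbb E_0M_i}.$$
Let $T=\lfloor LJ/(64\rho)^2\rfloor$, which is at least $32(d+1)$. For $t\le T$, averaging over $i$ and using Jensen's inequality gives
$$\frac{d+1}J\sum_i\mathbb E_iM_i\le\frac tJ+2\rho t\sqrt{\frac t{LJ}}\le\frac t{16}.$$
Substituting both bounds into (17) gives
$$\frac1J\sum_i\mathbb E_iQ_t\ge\frac{\rho t}6\qquad\text{for }8(d+1)\le t\le T.$$
Summing over $t\in[T/2,T]$, some instance has time-averaged queue length at least $\rho T/24\gtrsim DSA/\varepsilon$.

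**A policy that knows the model.** In instance $i$, always use pair $i$. At successive visits to the root, the queue follows a reflected random walk with i.i.d. increments $d+1-X$, where $X$ is the time spent serving in that cycle. The increments have mean $-(d+1)\rho$, and their variance is at most $\mathbb EX^2\le4L(d+1)$.

Kingman's bound [13] states that such a walk, started at zero, has mean at most the increment variance divided by twice the absolute drift. Here this is at most $2L/\rho$.

A cycle lasts at least $d+1$ steps and at most $3(d+1)$ in expectation. Its length is independent of the queue at its start, and the queue rises by at most $d+1$ during it. The first $T$ steps are covered by $\lceil T/(d+1)\rceil$ cycles. So the time-averaged expected queue length is at most
$$6(2L/\rho+d+1)\lesssim D/\varepsilon.\qquad∎$$

### A.9 Technical Lemmas

**Lemma 6 (Freedman's Inequality).** Let $X_j$ be martingale differences with $|X_j|\le R$ and conditional variances $\nu_j$, and let $0<\eta\le1/R$. With probability at least $1-e^{-\iota}$,
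$$\sum_{j<t}X_j\le\eta\sum_{j<t}\nu_j+\frac\iota\eta\qquad\text{for all }t.$$

*Proof.* Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp\big(\sum_{j<t}(\eta X_j-\eta^2\nu_j)\big)$ is a nonnegative supermartingale starting at one. Apply Ville's inequality. ∎

**Lemma 7.** For distributions $P,p$, a function $b$ with values in $[0,R]$, and $\eta>0$,
$$|(P-p)b|\le\eta\operatorname{Var}_P(b)+\Big(\frac1\eta+R\Big)d_H^2(p,P).$$

*Proof.* Replace $b$ by $b-Pb$, and write
$$p-P=2\sqrt P(\sqrt p-\sqrt P)+(\sqrt p-\sqrt P)^2 .$$
Cauchy–Schwarz gives $|(P-p)b|\le2\sqrt{\operatorname{Var}_P(b)\,d_H^2(p,P)}+R\,d_H^2(p,P)$. The claim follows from the arithmetic–geometric mean inequality. ∎
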